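# Computational limits of structural equation modeling for latent diffusion processes observed at high frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study structural equation models with latent Ornstein–Uhlenbeck processes, observed with step $h_n$ over a span $T=nh_n$ that is a power of $n$. The models are sparse, have marker variables, and have unique factors that revert faster than the common factors. Their dimension may grow as an arbitrarily small power of $n$. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we determine worst-case rates of polynomial-time inference up to factors $n^{o(1)}$. The minimax rate for testing fit is $n^{-1/2}$, but the polynomial-time rate is $\max\{n^{-1/2},T^{-1}\}$. The two differ exactly under the usual sampling condition $nh_n^2\to0$. For globally identified models with condition number $\kappa=n^\gamma$, this gap remains when $T$ is polynomially smaller than $\kappa^2$, and the best polynomial-time estimation rate is then $T^{-1/2}$. There is no gap when $T$ is polynomially larger than $\kappa^2$. Under $nh_n^2\to0$, polynomial-time procedures that use only the realized covariance are not uniformly consistent, even for bounded $\kappa$.

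## 1. Introduction

This paper concerns the computational cost of structural equation modeling (SEM) for latent diffusion processes. The observable process $X_t=(X_{1,t}^\top,X_{2,t}^\top)^\top$ has dimension $p=p_1+p_2$ and satisfies

$$X_{1,t}=\Lambda_1\xi_t+\delta_t,\qquad X_{2,t}=\Lambda_2\eta_t+\varepsilon_t,\qquad \eta_t=\Gamma\xi_t+\zeta_t .$$

Here $\xi,\eta$ are common factors, $\delta,\varepsilon$ are unique factors and $\zeta$ is a disturbance. The processes $(Z_1,Z_2,Z_3,Z_4)=(\xi,\delta,\varepsilon,\zeta)$ solve

$$dZ_{i,t}=(\mu_i-A_iZ_{i,t})\,dt+S_i\,dW_{i,t},$$

with independent Wiener processes $W_i$ and deterministic initial values. Their volatility matrices $S_iS_i^\top$ are written $\Sigma_{\xi\xi},\Sigma_{\delta\delta},\Sigma_{\varepsilon\varepsilon},\Sigma_{\zeta\zeta}$. The data are $(X_{ih_n})_{i=0}^n$, and $T=nh_n$.

Kusano and Uchida [8] carried Jöreskog's covariance structure analysis [7] over to such systems, allowing general smooth drifts. They fit the model to the realized covariance

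$$Q_{XX}=\frac1T\sum_{i=1}^n(X_{ih_n}-X_{(i-1)h_n})(X_{ih_n}-X_{(i-1)h_n})^\top .$$

For a fixed identified model and $nh_n^2\to0$, they obtain a $\sqrt n$-consistent estimator and a chi-squared test of fit. The limit laws are the same in the ergodic case $T\to\infty$ and in the non-ergodic case of fixed $T$. Later papers treat sparse estimation, model selection and jumps [9–12].

The contrast in [8] is not convex. The simulations there start the optimizer at the true value for the correct model, and at fifty random points for the misspecified ones. The authors expect their method to extend to high dimension. We ask how much of the theory can survive when the dimension grows and the answer must be computed in polynomial time.

It turns out that $T$, which does not appear in the limit laws, decides this. Let $\kappa$ be the Lipschitz constant of the map from the volatility matrix of $X$ back to the parameter. Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and $nh_n^2\to0$. For the class in Section 2, the minimax rates in the maximum norm are as follows, up to factors $n^{o(1)}$. The signs $\ll$ and $\gg$ mean separation by a power of $n$.

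| | unrestricted | polynomial time, $T\ll\kappa^2$ | polynomial time, $T\gg\kappa^2$ |
|---|---|---|---|
| estimation | $\min\{T^{-1/2},\kappa n^{-1/2}\}$ | $T^{-1/2}$ | $\kappa n^{-1/2}$ |
| test of fit | $n^{-1/2}$ | $T^{-1}$ | $n^{-1/2}$ |

In the middle column the rates do not improve with the sampling frequency. The reason is that mean reversion locates the parameter to within $T^{-1/2}$, and on a neighborhood of that size the model is linear up to an error $T^{-1}$. We show that this quadratic remainder can encode any Boolean circuit, even if the model is globally identified on a box. The remainder exceeds the sampling noise $n^{-1/2}$ in order precisely when $nh_n^2\to0$.

The closest earlier results concern a given matrix. Tunçel, Vavasis and Zhou [17] prove that the diagonal plus low-rank decomposition of factor analysis is NP-hard, also approximately. Dörfler et al. [5] prove that it is $\forall\mathbb R$-hard to decide whether a covariance matrix has a unique preimage in a linear structural model. These results do not address models with a globally stable inverse, and they give no statistical rates. Statistical–computational gaps are usually derived from average-case conjectures [2]; gaps under worst-case assumptions appear in [3, 20]. Montanari [14] and Bresler, Gamarnik and Shah [4] showed that estimation from sufficient statistics can be intractable, and Theorem 4 below is a counterpart for the realized covariance. To our knowledge, neither the lower bounds in terms of $T$ nor the matching algorithm were known.

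Our lower bounds are worst-case statements in which the model is part of the input, so they do not contradict the fixed-model theorems of [8]. They hold with a known drift and pass to every larger class of models and drifts. Our upper bounds need the structure assumed in Section 2. We do not determine subpolynomial factors or the behavior at $T=\kappa^2$.

Section 2 gives the assumptions, and Section 3 the algorithm and the theorems. Section 4 constructs the hard models. Section 5 contains the proofs, with four probabilistic lemmas proved in the Appendix.

## 2. Notation and assumptions

For a vector or matrix, $|\cdot|_\infty$ is the largest absolute entry. The Frobenius and operator norms are $\|\cdot\|$ and $\|\cdot\|_{\rm op}$. We write $v^{\otimes2}=vv^\top$, and $\mathrm{TV}$ for total variation distance. The law of a sum of $n$ independent copies of $N_p(0,\Sigma)^{\otimes2}$ is $W_p(n,\Sigma)$.

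Fix an integer $K\ge21$ and rational numbers $\omega>0$, $T_0>0$, $\tau\in[0,1)$ and $1/K\le b<a\le K$. Put

$$T=T_0n^\tau,\qquad h=h_n=T/n,\qquad \nu_n=n^{-1/2}\log n .$$

Thus $nh^2\to0$ if and only if $\tau<1/2$. Constants $C,c>0$ depend only on these fixed numbers, and $n$ is always large.

A *model* $m$ specifies every entry of $\Lambda_1,\Lambda_2,\Gamma$ and the four volatility matrices, either as a rational number or as a coordinate of $\theta$. Each coordinate occurs at least once. It may occur several times, which gives the equality constraints allowed in [8]. The parameter space $\Theta_m$ is a box with rational vertices and nonempty interior. The volatility matrix of $X$ is

$$\Sigma_m(\theta)=\Lambda\Phi\Lambda^\top+U_m(\theta),\qquad 
\Phi=\begin{pmatrix}\Sigma_{\xi\xi}&\Sigma_{\xi\xi}\Gamma^\top\\ \Gamma\Sigma_{\xi\xi}&\Gamma\Sigma_{\xi\xi}\Gamma^\top+\Sigma_{\zeta\zeta}\end{pmatrix},$$

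where $\Lambda=\mathrm{diag}(\Lambda_1,\Lambda_2)$ and $U_m(\theta)=\mathrm{diag}(\Sigma_{\delta\delta},\Sigma_{\varepsilon\varepsilon})$. A *drift* $d$ is the list of all $A_i,\mu_i,Z_{i,0}$. The law of the data is $\mathbb P_{m,\theta,d}$.

**[S1]** For each common factor, some row of $\Lambda$ is fixed at the corresponding unit vector (a marker variable). Each row of $\Lambda$ and $\Gamma$ has at most $K$ entries that are not fixed at zero. The matrix $U_m(\theta)$ is diagonal.

**[S2]** On $\Theta_m$, all entries of the seven matrices are at most $K$ in absolute value, and the four volatility matrices have eigenvalues at least $1/K$.

**[S3]** All entries of $d$ are at most $K$ in absolute value. The matrices $A_2,A_3$ are diagonal with diagonal entries in $[a,K]$. The matrices $A_1,A_4$ are block diagonal, with blocks of size at most $K$ and eigenvalues in $[1/K,b]$.

**[S4]** $|\theta-\theta'|_\infty\le\kappa\,|\Sigma_m(\theta)-\Sigma_m(\theta')|_\infty$ for all $\theta,\theta'\in\Theta_m$.

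For $\kappa\ge1$, let $\mathcal M_n(\kappa)$ be the class of models that satisfy [S1], [S2] and [S4], have $p\le n^\omega$, and use rationals of at most $n$ bits. In $\mathcal M_n(\infty)$ we drop [S4]. Drifts are unknown and always satisfy [S3]. The lower bounds use only the drift $d_0$ given by

$$A_1=bI,\quad A_4=bI,\quad A_2=aI,\quad A_3=aI,\quad \mu_i=0,\quad Z_{i,0}=0 .$$

**Remark 1.** Assumptions [S1]–[S3] imply conditions [A1]–[F] of [8], with $B_0=0$. Assumption [S4] implies their identifiability condition [G] and the full rank of the Jacobian in [H]. The true model simulated in [8] satisfies [S1]–[S3] with $b=1$ and $a=2$, on a small box around its true parameter.

A procedure receives $n$, $m$ and the data. It is *polynomial-time* if it is a randomized Turing machine that reads the data to polynomially many binary digits and stops within $n^{O(1)}$ steps.

## 3. Main theorems

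An estimator $\hat\theta$ *attains* $\rho_n$ on $\mathcal M_n(\kappa)$ if $\mathbb P_{m,\theta,d}(|\hat\theta-\theta|_\infty>\rho_n)\le1/10$ for all large $n$, all $m\in\mathcal M_n(\kappa)$, and all $\theta$ and $d$. The test of fit of $m$ has the hypotheses

- $H_0$: the law is $\mathbb P_{m,\theta,d}$ for some $\theta$ and $d$;
- $H_1$: the law is $\mathbb P_{m',\theta',d}$, where $m'\in\mathcal M_n(\infty)$ has the same $p_1,p_2$ and $\min_{\theta\in\Theta_m}|\Sigma_{m'}(\theta')-\Sigma_m(\theta)|_\infty\ge\rho_n$.

A test *attains* $\rho_n$ if both error probabilities are at most $1/10$, uniformly in the same sense.

For $\gamma\in(0,\infty]$, let $e_{\rm est}$ and $e_{\rm test}$ be the suprema of the real $s$ for which some estimator, respectively test, attains $n^{-s}$ on $\mathcal M_n(n^\gamma)$. Define $e^{\rm poly}_{\rm est}$ and $e^{\rm poly}_{\rm test}$ in the same way with polynomial-time procedures.

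### 3.1. Ergodic case

Let $0<\tau<1$. We construct an estimator in four steps. They use Richardson extrapolation, Prony's method, the separation of sources by their autocovariances as in [1], and a Gauss–Newton iteration in the maximum norm as in [13].

**Step 1: the volatility matrix.** With $J=\lceil 1/(2-2\tau)\rceil$, set

$$\hat\Sigma=\frac1{n-J+1}\sum_{i=0}^{n-J}\sum_{l=1}^J(-1)^{l-1}\binom Jl\frac{(X_{(i+l)h}-X_{ih})^{\otimes2}}{lh},\qquad 
\mathrm{res}(\theta)=|\hat\Sigma-\Sigma_m(\theta)|_\infty .$$

For $\tau\le1/2$ we have $\hat\Sigma=Q_{XX}$.

**Step 2: the unique variances.** Let $\Delta=h\lceil1/h\rceil\in[1,2]$, $D=K^3+K^2$ and $N=\lfloor T/\Delta\rfloor-2D-1$. Fix a coordinate $j$ and write $Y_i=X^{(j)}_{i\Delta}$. Define a linear functional on polynomials of degree at most $2D+1$ by

$$\hat{\mathcal L}(x^l)=\frac1N\sum_{i=1}^NY_iY_{i+l}-\Big(\frac1N\sum_{i=1}^NY_i\Big)^2 .$$

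Let $\mathcal P$ be the set of polynomials $\sum_{i=0}^D\pi_i(e^{-b\Delta}-x)^i$ with $\pi_D=1$ and $0\le\pi_i\le2^D$. Minimize

$$\max_{0\le l\le D+1}\big|\hat{\mathcal L}(x^l\hat P)-\hat w\hat z^l\hat P(\hat z)\big|,\qquad \hat z=e^{-\hat a\Delta},\quad \hat w=\frac{\hat\psi}{2\hat a}, \tag{3.1}$$

over $\hat P\in\mathcal P$ and over $(\hat a,\hat\psi)$ in a grid of mesh at most $1/n$ in $[a,K]\times[0,K]$. This takes $O(n^2)$ linear programs of fixed size. The minimizing $\hat\psi$ is the $j$th entry of a diagonal matrix $\hat U$.

**Step 3: an initial value.** The marker columns of $\Sigma-U$ form $\Lambda\Phi$, and the marker rows of $\Lambda\Phi$ form $\Phi$. If $I$ denotes the positions not fixed at zero in the row concerned, then

$$\Lambda_{jI}=(\Lambda\Phi)_{jI}(\Phi_{II})^{-1},\quad 
\Gamma_{jI}=(\Phi_{\eta\xi})_{jI}\big((\Phi_{\xi\xi})_{II}\big)^{-1},\quad 
\Sigma_{\zeta\zeta}=\Phi_{\eta\eta}-\Gamma\Phi_{\xi\xi}\Gamma^\top, \tag{3.2}$$

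and $\Sigma_{\xi\xi}=\Phi_{\xi\xi}$. Evaluate these formulas at $(\hat\Sigma,\hat U)$. Read each coordinate of $\theta$ from one entry where it occurs, and project onto $\Theta_m$. Call the result $\theta^0$. If an inverse does not exist, take any vertex of $\Theta_m$.

**Step 4: refinement.** Let $R_i=2^{-i}T^{-1/2}\log n$. For $0\le i\le\lceil\log_2n\rceil$, let $\theta^{i+1}$ minimize

$$\big|\hat\Sigma-\Sigma_m(\theta^i)-\partial_\theta\Sigma_m(\theta^i)(\vartheta-\theta^i)\big|_\infty
\quad\text{over }\vartheta\in\Theta_m,\ |\vartheta-\theta^i|_\infty\le R_i .$$

Each of these problems is a linear program. Let $\tilde\theta$ be the iterate with the smallest value of $\mathrm{res}$.

**Theorem 1.** The estimator $\tilde\theta$ is polynomial-time. There is a constant $C_1$ such that, for all $m\in\mathcal M_n(\infty)$, $\theta$ and $d$, the following hold with $\mathbb P_{m,\theta,d}$-probability at least $1-C_1/n$.

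(i) $|\tilde\theta-\theta|_\infty\le3T^{-1/2}\log n$ and $\mathrm{res}(\tilde\theta)\le\nu_n+C_1T^{-1}\log^2n$.

(ii) If $m\in\mathcal M_n(\kappa)$ and $T\ge C_1\kappa^2\log^2n$, then $|\tilde\theta-\theta|_\infty\le4\kappa\nu_n$ and $\mathrm{res}(\tilde\theta)\le3\nu_n$.

The next two theorems show that $\tilde\theta$, and the test that rejects for large $\mathrm{res}(\tilde\theta)$, have the best exponents available in polynomial time.

**Theorem 2.** We have $e_{\rm est}=\max\{\tau/2,\ 1/2-\gamma\}$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then

$$e^{\rm poly}_{\rm est}=\begin{cases}\tau/2,&\tau<2\gamma,\\ \max\{\tau/2,\ 1/2-\gamma\},&\tau>2\gamma.\end{cases}$$

**Theorem 3.** We have $e_{\rm test}=1/2$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then

$$e^{\rm poly}_{\rm test}=\begin{cases}\tau,&\tau<\min\{2\gamma,1/2\},\\ 1/2,&\tau>2\gamma\ \text{ or }\ \tau\ge1/2.\end{cases}$$

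For $\gamma=\infty$, the bound $e^{\rm poly}_{\rm test}\le\tau$ remains valid if only *path diagrams* are tested. These are the models with no equality constraints and no fixed entries other than zeros and the unit loadings of markers.

**Remark 2.** For $\gamma\ge1/4$, Theorem 3 says that the exponent $1/2$ is unattainable in polynomial time if and only if $nh^2\to0$. This is the condition under which [8] derives the chi-squared limit. Our $H_0$ requires that $m$ generates the data, while [8] requires only that the volatility matrices agree. The polynomial-time upper bounds use the narrower hypothesis, and the lower bounds hold for both.

Procedures based on the realized covariance alone gain nothing from a longer span, as long as $nh^2\to0$.

**Theorem 4.** There are absolute constants $\kappa_0\ge1$ and $c_0>0$ with the following property. Suppose that $\tau<1/2$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then no polynomial-time estimator or test that receives $Q_{XX}$ in place of the data attains the constant rate $c_0$ on $\mathcal M_n(\kappa_0)$.

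**Remark 3.** Theorem 4 covers every polynomial-time routine for minimizing the contrast of [8] whose starting points are random or computed from $Q_{XX}$. The statistic does contain enough information, since the exact minimizer of $\mathrm{res}$ attains $\kappa_0\nu_n$. By Theorem 1(ii), the same order is attained in polynomial time once the lagged covariances of Step 2 are kept.

### 3.2. Non-ergodic case

Now let $\tau=0$, so that $T$ is fixed.

**Theorem 5.** For every $\gamma>0$, we have $e_{\rm est}=\max\{0,1/2-\gamma\}$ and $e_{\rm test}=1/2$. If $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then $e^{\rm poly}_{\rm est}=e^{\rm poly}_{\rm test}=0$, and the conclusion of Theorem 4 holds.

## 4. Examples

### 4.1. Sign systems

A *sign system* $Mx=f$ has unknown $x\in\{-1,1\}^k$ and at most $k$ equations. Each equation has one of the forms

$$x_i+x_j-2x_l-x_{l'}=1,\qquad x_i+x_l=0,\qquad x_l=1,$$

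with distinct indices. Read $+1$ as true. The first form says that $x_l$ is the AND and $x_{l'}$ is the XOR of $x_i$ and $x_j$. The second is a NOT gate, and the third fixes the output. A Boolean circuit therefore yields a sign system whose solutions correspond bijectively to its satisfying inputs. The theorem of Valiant and Vazirani [18] gives:

**(VV)** If a randomized polynomial-time algorithm distinguishes sign systems with no solution from those with exactly one, with error probability at most $1/3$, then $\mathrm{NP}\subseteq\mathrm{BPP}$.

Let $\bar k=k(k+1)/2$. Write $w\in[-2,2]^{\bar k}$ as $(x,(y_{ij})_{i<j})$, with the conventions $y_{ji}=y_{ij}$ and $y_{ii}=1$. Let $g(w)$ be the vector with components

$$x_ix_j-y_{ij}\ \ (i\le j),\qquad x_iy_{ij}-x_j\ \ (i\ne j),\qquad Mx-f,\qquad My_{\cdot j}-x_jf\ \ (j\le k).$$

This is a lifting in the manner of Sherali and Adams [16]. Its redundant components will make $g$ injective on the whole cube when the system has at most one solution.

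For a sign vector $x$, put $w^x=(x,(x_ix_j)_{i<j})$. If $x$ is a solution, then $g(w^x)=0$. Every single equation of a sign system is solvable, so every single component of $g$ has a zero in $\{-1,1\}^{\bar k}$ that is easy to find.

### 4.2. A globally identified model

Let $r>0$ be a small rational number. Introduce *shared* parameters $\lambda,\phi\in[1-2r,1+2r]^{\bar k}$, and form the following list of functions $G_e(\lambda,\phi)$. Here $\ell$ denotes the linear part of a component of $g$.

1. For each $\alpha\le\bar k$, take $\phi_\alpha-\lambda_\alpha$.
2. For each affine component $\ell(w)+\text{const}$, take $1+r\ell(\lambda)$.
3. For each quadratic component $w_\alpha w_\beta+\ell(w)+\text{const}$, take both
$$\lambda_\alpha\phi_\beta-\lambda_\alpha-\lambda_\beta+r\ell(\lambda)\quad\text{and}\quad\lambda_\beta\phi_\alpha-\lambda_\alpha-\lambda_\beta+r\ell(\lambda).$$

The form $\ell$ has at most five terms in case 2 and at most one in case 3. Hence, for $r\le1/2$,

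$$G_e=u_0v_0+\sum_{l=1}^5c_lu_l ,$$

where each $u_l$ is $1$ or a coordinate of $\lambda$, $v_0$ is $1$ or a coordinate of $\phi$, and the $c_l\in[-1,1]$ are known.

The model $m$ has one block of seven variables for each $e$, and different blocks are uncorrelated. Block $e$ has six coordinates of $\xi$, with volatility matrix

$$\Phi_e=\begin{pmatrix}v_0&c^\top\\ c&\mathrm{diag}(v_1,\dots,v_5)\end{pmatrix},\qquad c=(c_1,\dots,c_5)^\top .$$

It has one coordinate of $\eta$, with structural coefficients $u=(u_0,\dots,u_5)^\top$ and disturbance variance $1$. We take $\Lambda=I$, with unique variances $\psi_0,\dots,\psi_6$. The parameters $v_1,\dots,v_5\in[19,21]$ and $\psi_0,\dots,\psi_6\in[1,3]$ are *private* to the block. Thus $m$ is a system of errors-in-variables regressions, in which some slopes are equal and some factor variances are equal.

Let $m^\circ$ be the same model with the constraints between different blocks released. For each $e$, choose a zero $w^e\in\{-1,1\}^{\bar k}$ of the corresponding component of $g$; in case 1, choose any sign vector. Define $\theta^\circ$ by setting, in block $e$,

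$$\lambda=\phi=\mathbf 1+rw^e,\qquad v_1=\dots=v_5=20,\qquad\psi_0=\dots=\psi_6=2 .$$

Write $\Sigma^\circ=\Sigma_{m^\circ}(\theta^\circ)$ and $U^\circ=U_{m^\circ}(\theta^\circ)$. All these objects are computable in polynomial time.

**Proposition 1.** There are absolute constants $C_0\ge1$ and rational $r_0\in(0,1/10]$ such that, for $r\le r_0$, both models satisfy [S1] and [S2], $p\le C_0k^2$, and the following hold.

(i) If the system has at most one solution, then $m$ satisfies [S4] with $\kappa=C_0/r$.

(ii) If it has no solution, then $|\Sigma_m(\theta)-\Sigma^\circ|_\infty\ge r^2/C_0$ on $\Theta_m$.

(iii) Each solution $x$ gives a point $\theta^x\in\Theta_m$ with $\Sigma_m(\theta^x)=\Sigma^\circ$ and $|U_m(\theta^x)-U^\circ|_\infty\le C_0r$.

(iv) The point $\theta^x$ is interior, and its coordinates include $\lambda_i=1+rx_i$ for $i\le k$.

**Remark 4.** Kusano and Uchida point out the lack of simple criteria for [G]. Proposition 1 shows that deciding [G] is coNP-hard. Indeed, a circuit with an unused input has either no satisfying inputs or at least two. In the first case [G] holds by (i), and in the second it fails by (iii) and (iv). For mixed graph models without such constraints, an efficient criterion exists [6].

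### 4.3. A path diagram

For each $i\le k$, take a pair of coordinates of $\xi$ with a free $2\times2$ volatility matrix $\Phi_i$. Different pairs are uncorrelated. Put $\Omega_i=\Phi_i^{-1}$ and consider, for all $i$ and all equations $l$, the relations

$$(\Omega_i)_{12}=-1,\qquad (1,1)\,\Omega_i\,(1,1)^\top=2,\qquad \sum_iM_{li}(\Omega_i)_{11}=2\sum_iM_{li}+rf_l . \tag{4.1}$$

Each relation has the form $\sum_i\alpha_i^\top\Omega_i\beta_i=t$. The sum involves at most four pairs, and the known vectors $\alpha_i,\beta_i$ have entries in $[-2,2]$.

For each relation, add two coordinates of $\eta$, with free coefficients on the pairs involved and with mutually uncorrelated disturbances. Encoding an equation by a missing disturbance covariance is a device of [5]. All other entries of $\Sigma_{\zeta\zeta}$ and all unique variances are free, and $\Lambda=I$. This defines $m$. In $m^\circ$, every entry of $\Sigma_{\zeta\zeta}$ is free.

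Let

$$\Omega(x)=\begin{pmatrix}2+rx&-1\\-1&2-rx\end{pmatrix}.$$

At $\theta^\circ$, every $\Omega_i$ equals $\Omega(1)$, and the structural coefficients are $\Omega(1)\alpha_i$ and $\Omega(1)\beta_i$. The unique and disturbance variances equal $2$. The two disturbances of a relation have covariance $t-\sum_i\alpha_i^\top\Omega(1)\beta_i=O(r)$, and the other disturbance covariances vanish. Both parameter boxes have radius $C_2r$ around the corresponding entries of $\theta^\circ$, where $C_2$ is an absolute constant.

**Proposition 2.** The constants $C_2,C_0,r_0$ can be chosen so that, for $r\le r_0/k$, these models satisfy [S1] and [S2], $p\le8k$, and statements (ii) and (iii) of Proposition 1 hold.

## 5. Proofs

Lemmas 1 and 2 hold uniformly over $m\in\mathcal M_n(\infty)$, $\theta$ and $d$.

**Lemma 1.** For $0\le\tau<1$, we have $|\hat\Sigma-\Sigma_m(\theta)|_\infty\le C\sqrt{\log n/n}$ with probability at least $1-C/n$.

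**Lemma 2.** For $0<\tau<1$, we have $|\theta^0-\theta|_\infty\le C\sqrt{\log n/T}$ with probability at least $1-C/n$.

Their proofs are in Sections 6.1 and 6.2.

*Proof of Theorem 1.* The procedure consists of polynomially many arithmetic operations and linear programs. Working with polynomially many digits makes numerical errors negligible. In Step 4 we round $\theta^{i+1}-\theta^i$ toward zero to multiples of $n^{-2}$. This preserves feasibility, bounds the bit length of the iterates, and changes the objective by $O(n^{-2})$.

By [S1] and [S2], each entry of $\Sigma_m$ is a sum of boundedly many monomials of degree at most five with bounded coefficients. Its first-order Taylor remainder between points $\vartheta,\vartheta'$ of $\Theta_m$ is therefore at most $L|\vartheta-\vartheta'|_\infty^2$, for a constant $L$.

By Lemmas 1 and 2, we may assume that $\mathrm{res}(\theta)\le\nu_n/2$ and $|\theta^0-\theta|_\infty\le R_0$. Whenever $|\theta^i-\theta|_\infty\le R_i$, the point $\theta$ is feasible in the $i$th program. Using the Taylor bound at $\theta$ and at $\theta^{i+1}$, we get

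$$\mathrm{res}(\theta^{i+1})\le\nu_n+2LR_i^2 . \tag{5.1}$$

All iterates lie within $\sum_iR_i\le2R_0$ of $\theta^0$. Together with (5.1) for $i=0$, this proves (i).

For (ii), take $C_1\ge64L^2$, so that $8L\kappa R_0\le1$. Let $j$ be the first index with $R_j<8\kappa\nu_n$; then $j\le\lceil\log_2n\rceil$. If $i<j$ and $|\theta^i-\theta|_\infty\le R_i$, then [S4] and (5.1) give

$$|\theta^{i+1}-\theta|_\infty\le\kappa(2\nu_n+2LR_i^2)\le R_i/4+R_i/4=R_{i+1}.$$

By induction, (5.1) holds for $i=j$. Hence $\mathrm{res}(\tilde\theta)\le\nu_n+16L\kappa R_0\nu_n\le3\nu_n$, and [S4] gives $|\tilde\theta-\theta|_\infty\le4\kappa\nu_n$. ∎

The next lemma is the source of global identifiability. It shows that any near-collision of $g$, anywhere in the cube, produces two solutions of the sign system.

**Lemma 3.** (i) If the system has at most one solution, then $|w-w'|_\infty\le201\,|g(w)-g(w')|_\infty$ on $[-2,2]^{\bar k}$.

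(ii) If it has no solution, then $|g(w)|_\infty\ge1/6$ for all $w$.

*Proof.* Every row of $M$ has absolute sum at most $5$. Every real $t$ lies within $|t^2-1|$ of $\{-1,1\}$.

For (ii), let $\epsilon=|g(w)|_\infty$. Since $|x_i^2-1|\le\epsilon$, some sign vector $\sigma$ has $|x-\sigma|_\infty\le\epsilon$. Then $1\le|M\sigma-f|_\infty\le6\epsilon$.

For (i), let $(x,y)$ be the midpoint of $w$ and $w'$. Write $w-w'=(e,E)$, where $E$ is symmetric with zero diagonal, and let $\epsilon=|g(w)-g(w')|_\infty$. As $g$ is quadratic, $g(w)-g(w')$ equals the derivative at the midpoint applied to $(e,E)$. So for all $i,j$,

$$|x_ie_j+x_je_i-E_{ij}|\le\epsilon, \tag{5.2}$$
$$|y_{ij}e_i+x_iE_{ij}-e_j|\le\epsilon, \tag{5.3}$$
$$|Me|_\infty\le\epsilon,\qquad |ME_{\cdot j}-e_jf|_\infty\le\epsilon . \tag{5.4}$$

Here (5.3) is trivial for $i=j$. By (5.2), $|E|_\infty\le4|e|_\infty+\epsilon$, so it suffices to prove $|e|_\infty\le50\epsilon$.

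Suppose that this fails. The inequalities (5.2)–(5.4) are homogeneous in $(e,E,\epsilon)$ and invariant under $(e,E)\mapsto-(e,E)$. We may thus assume that $e_j=|e|_\infty=1$ for some $j$, and that $\epsilon<1/50$. Then (5.2) gives, for every $i$,

$$|x_j|\le\epsilon/2,\qquad|E_{ij}-x_i|\le3\epsilon/2,\qquad|2x_ie_i|\le\epsilon .$$

In particular $|E_{ij}|\le3$. Exchanging $i$ and $j$ in (5.3) gives $|y_{ij}-e_i|\le5\epsilon/2$. Substituting these bounds into (5.3) gives $|e_i^2+x_i^2-1|\le13\epsilon/2$. Therefore

$$|(x_i\pm e_i)^2-1|\le15\epsilon/2 .$$

So $x\pm e$ lie within $15\epsilon/2$ of sign vectors $\sigma^\pm$. These are distinct, because $\sigma_j^\pm=\pm1$.

By (5.4) and $|E_{\cdot j}-x|_\infty\le3\epsilon/2$, we have $|M(x\pm e)-f|_\infty\le19\epsilon/2$. It follows that $|M\sigma^\pm-f|_\infty\le47\epsilon<1$. Both $\sigma^+$ and $\sigma^-$ are then solutions, a contradiction. ∎

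*Proof of Proposition 1.* Constants in this proof and the next are absolute. There are $O(k^2)$ blocks, and [S1] is clear. Since $v_0\ge4/5$ and $2|t_0t_l|\le t_0^2/18+18t_l^2$, we have $\Phi_e\ge I/2$. This gives [S2].

Write $\lambda=\mathbf 1+rw-z$ and $\phi=\mathbf 1+rw+z$. Then $w\in[-2,2]^{\bar k}$ and $|z|_\infty\le2r$. Let $g_e$ be the component of $g$ that belongs to $e$, and let $G_e^\circ$ be the value of $G_e$ at $(w,z)=(w^e,0)$. In cases 1 and 2, $G_e-G_e^\circ$ equals

$$2z_\alpha\qquad\text{and}\qquad r^2g_e(w)-r\ell(z),$$

respectively. In case 3, its average over the two functions is

$$r^2g_e(w)+z_\alpha+z_\beta-z_\alpha z_\beta-r\ell(z),$$

and the two functions agree when $z=0$. Consequently, with primes denoting a second parameter point,

$$r^2|g(w)|_\infty\le C|G-G^\circ|_\infty,\qquad |z-z'|_\infty+r^2|g(w)-g(w')|_\infty\le C|G-G'|_\infty . \tag{5.5}$$

The nonconstant entries of block $e$ of $\Sigma_m(\theta)$ are among

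$$G_e,\qquad c_lu_0+u_lv_l\ \ (1\le l\le5),\qquad v_l+\psi_l\ \ (0\le l\le5),\qquad u^\top\Phi_eu+1+\psi_6 . \tag{5.6}$$

Since $u_l\ge4/5$, the last three groups can be solved successively for the private parameters. The solution is Lipschitz, with an absolute constant, in these entries and in $(u,v_0)$.

For (i), let $\epsilon=|\Sigma_m(\theta)-\Sigma_m(\theta')|_\infty$. By (5.5), (5.6) and Lemma 3(i), we have $|z-z'|_\infty\le C\epsilon$ and $|w-w'|_\infty\le C\epsilon/r^2$. The shared parameters therefore differ by at most $C\epsilon/r$, and so do the private ones.

Statement (ii) follows from (5.5) and Lemma 3(ii), because the $G_e^\circ$ are the corresponding entries of $\Sigma^\circ$.

For (iii) and (iv), set $\lambda=\phi=\mathbf 1+rw^x$. Then $G=G^\circ$. In every block, $(u,v_0)$ differs from its value at $\theta^\circ$ by at most $2r$. Choose the private parameters so that the remaining entries in (5.6) match $\Sigma^\circ$. They differ from $20$ and $2$ by at most $Cr$, so they are interior if $r_0$ is small. ∎

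*Proof of Proposition 2.* Let $x$ be a solution. Set $\Omega_i=\Omega(x_i)$, and take the structural coefficients $\Omega_i\alpha_i$ and $\Omega_i\beta_i$. Then (4.1) holds and $(\Phi_i)_{12}=1/(3-r^2)$. The covariances between the coordinates of $\eta$ and the pairs involved are $\alpha_i$ and $\beta_i$, and the two coordinates of $\eta$ in a relation have covariance $t$. All these values agree with $\Sigma^\circ$. The remaining entries are matched by changing unique variances and free entries of $\Sigma_{\zeta\zeta}$ by $O(r)$. This fixes $C_2$ and proves (iii).

The matrix $\Sigma_{\zeta\zeta}$ has size at most $6k$. So for $r\le r_0/k$ and small $r_0$, we have $\Sigma_{\zeta\zeta}\ge I$, $\Phi_i\ge I/4$ and $(\Phi_i)_{12}\ge1/4$ on both boxes. Each row of $\Gamma$ has at most eight free entries. Thus [S1] and [S2] hold.

For (ii), we may assume that $\epsilon=|\Sigma_m(\theta)-\Sigma^\circ|_\infty\le r^2$. Let $\tilde\alpha_i,\tilde\beta_i$ be the covariances at $\theta$ between pair $i$ and the two coordinates of $\eta$ in a relation. They lie within $\epsilon$ of $\alpha_i,\beta_i$. The covariance of these two coordinates is $\sum_i\tilde\alpha_i^\top\Omega_i\tilde\beta_i$, and it lies within $\epsilon$ of $t$. Hence (4.1) holds up to $O(\epsilon)$, and

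$$\operatorname{tr}\Omega_i=4+O(\epsilon),\qquad\det\Omega_i=-\frac{(\Omega_i)_{12}}{(\Phi_i)_{12}}=3-r^2+O(\epsilon).$$

It follows that $((\Omega_i)_{11}-2)^2=r^2+O(\epsilon)$. So $((\Omega_i)_{11}-2)/r$ lies within $C\epsilon/r^2$ of a sign $x_i$. The last relations in (4.1) now give $1\le|Mx-f|_\infty\le C\epsilon/r^2$. ∎

In the next two lemmas $0\le\tau<1$, the models belong to $\mathcal M_n(\infty)$, and the drift is $d_0$.

**Lemma 4.** If $\mathbb P$ and $\mathbb P'$ have $p\times p$ matrices $(\Sigma,U)$ and $(\Sigma',U')$, then

$$\mathrm{TV}(\mathbb P,\mathbb P')\le C\big(\sqrt n\,\|\Sigma-\Sigma'\|+\sqrt T\,\|U-U'\|\big).$$

**Lemma 5.** If $n\ge4p+20$, the law of $nQ_{XX}$ is within $Cp\sqrt{h+nh^2}$ of $W_p(n,\Sigma)$ in total variation.

Their proofs are in Sections 6.3 and 6.4.

*Proof of Theorems 2 and 3.*

*Upper bounds.* Suppose that a statistic $\vartheta\in\Theta_m$ satisfies $\mathrm{res}(\vartheta)\le t_n$ with probability tending to one, uniformly under $H_0$. Reject when $\mathrm{res}(\vartheta)>t_n$. By Lemma 1 applied under $H_1$, this test attains $t_n+\nu_n$.

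The exact minimizer of $\mathrm{res}$ allows $t_n=\nu_n/2$, and by [S4] it attains $\kappa\nu_n$ as an estimator. All other upper bounds follow by taking $\vartheta=\tilde\theta$ in Theorem 1. Part (ii) of that theorem applies when $\tau>2\gamma$.

*Unrestricted lower bounds.* Take scalar $\xi$ and $\eta$, with $\Lambda_1=(1,r)^\top$, $\Lambda_2=1$, $\Gamma=0$ and $\Sigma_{\zeta\zeta}=\Sigma_{\varepsilon\varepsilon}=1$. Let $\theta\in[1,3]^3$ consist of $\Sigma_{\xi\xi}$ and the diagonal of $\Sigma_{\delta\delta}$. For $0<r\le1$, [S4] holds with $\kappa=2/r$. Choose $r=2/\lfloor n^\gamma\rfloor$, or $r=0$ if $\gamma=\infty$.

Compare the points $(2,2,2)$ and $(2+t,2-t,2-r^2t)$, where $t=3n^{-s}$. Lemma 4 bounds the distance between their laws by $C(r\sqrt n+\sqrt T)t$. This tends to zero if $s>\max\{\tau/2,1/2-\gamma\}$, so no estimator attains $n^{-s}$.

For testing, let the alternative have $\Sigma_{\varepsilon\varepsilon}$ free in $[1,3]$ and equal to $1+n^{-s}$. Its distance from the null law is at most $Cn^{1/2-s}$. So no test attains $n^{-s}$ with $s>1/2$.

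*Polynomial-time lower bounds.* Let $\tau<2\gamma$. Suppose that a polynomial-time test attains $n^{-2s}$, or that a polynomial-time estimator attains $n^{-s}$, for some $s>\tau/2$. Choose a rational $u$ and an integer $q$ with

$$\tau/2<u<\min\{s,\gamma\},\qquad q>\max\Big\{\frac2\omega,\ \frac1{u-\tau/2}\Big\}.$$

Take a sign system in $k$ variables with at most one solution. We may assume that $k$ is large. Put $n=k^q$ and $r=1/\lceil n^u\rceil$, and build the models of Section 4.2. By Proposition 1, $m\in\mathcal M_n(n^\gamma)$ and $m^\circ\in\mathcal M_n(\infty)$.

Simulate data from $\mathbb P^\circ=\mathbb P_{m^\circ,\theta^\circ,d_0}$, which requires no knowledge of a solution. The sample is a linear image of independent standard normal variables, with efficiently computable coefficients. Each coordinate at a positive time has a density bounded by a power of $n$. By working with extra digits, we can therefore generate the digits read by the procedure in polynomial time, with total variation error $o(1)$. Run the procedure on $m$ and these data.

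If there is no solution, then $\mathbb P^\circ$ belongs to $H_1$, because $r^2/C_0\ge n^{-2s}$. The test rejects with probability at least $9/10-o(1)$.

If there is a solution $x$, then Proposition 1(iii) and Lemma 4 give

$$\mathrm{TV}(\mathbb P^\circ,\mathbb P_{m,\theta^x,d_0})\le Cr\sqrt{pT}\le Ck\,n^{\tau/2-u}\to0 .$$

So the test accepts with probability at least $9/10-o(1)$. With the same probability, the estimator is within $n^{-s}<r$ of $\theta^x$. By Proposition 1(iv), the signs of $\hat\lambda_i-1$ then equal $x$, and we can check that they solve the system.

Either procedure thus gives the algorithm in (VV), and $\mathrm{NP}\subseteq\mathrm{BPP}$. For path diagrams, the same testing argument applies with Proposition 2, since $kr\to0$. ∎

*Proof of Theorem 4.* Take $r=r_0$, $\kappa_0=C_0/r_0$ and $c_0=r_0^2/C_0<r_0$. Repeat the last reduction with $n=k^q$, where $q>\max\{2/\omega,\,4/(1-2\tau)\}$. This time give the procedure the matrix $n^{-1}W$, with $W\sim W_p(n,\Sigma^\circ)$. Its entries have densities bounded by a power of $n$, so it can be simulated as before.

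By Lemma 5, its law is within $Ck^2n^{\tau-1/2}\to0$ of the law of $Q_{XX}$ under $\mathbb P^\circ$. If there is a solution $x$, the same is true under $\mathbb P_{m,\theta^x,d_0}$, because $\Sigma_m(\theta^x)=\Sigma^\circ$. Proposition 1 and (VV) complete the argument as above. ∎

*Proof of Theorem 5.* The proofs of Theorems 2–4 use $\tau>0$ only through Theorem 1. For $\tau=0$, that theorem is needed only to show that the exponents are nonnegative. This is immediate, since parameters and volatility entries are bounded. ∎

## 6. Appendix

### 6.1. Proof of Lemma 1

For a standard normal vector $G$, the Hanson–Wright inequality [15] states that

$$\mathbb P(|G^\top HG-\operatorname{tr}H|>t)\le2\exp\big(-c\min\{t^2/\|H\|^2,\ t/\|H\|_{\rm op}\}\big).$$

Let $N\ge\log n$, and let $Y$ be Gaussian of dimension at most $CN$, with $\|\mathbb EY\|^2\le CN$ and $\|\mathrm{Cov}\,Y\|_{\rm op}\le C$. Suppose that $\|H\|_{\rm op}\le C/N$. Treating the linear term by the normal tail bound, we obtain, for a suitable $C'$,

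$$\mathbb P\Big(|Y^\top HY-\mathbb E\,Y^\top HY|>C'\sqrt{\log n/N}\Big)\le n^{-2\omega-1}. \tag{6.1}$$

By [S1] and [S3], any two coordinates of $X$ are linear functions, with bounded coefficients, of a latent subvector $Z$ of bounded dimension made of whole blocks of the drift matrices. It solves $dZ=(\mu-AZ)dt+S\,dW$. Schur triangularization gives $\|e^{-tA}\|\le Ce^{-ct}$. Hence $Z$ has bounded second moments, and $\|\mathrm{Cov}(Z_s,Z_t)\|\le Ce^{-c|t-s|}$.

With $B_u=\int_0^ue^{-vA}dv$, we have

$$\mathbb E(Z_{t+u}-Z_t)^{\otimes2}=B_u\,\mathbb E(\mu-AZ_t)^{\otimes2}B_u^\top+\int_0^ue^{-vA}SS^\top e^{-vA^\top}dv .$$

Dividing by $u$ gives a smooth function $F_t(u)$ with $F_t(0)=SS^\top$. Its derivatives up to order $J$ are bounded on $[0,1]$, uniformly in $t$. Therefore $\sum_{l=0}^J(-1)^l\binom JlF_t(lh)=O(h^J)$, and each entry of $\hat\Sigma$ has bias $O(h^J)=O(n^{-1/2})$.

Let $Y$ collect the $2n$ increments of the two coordinates, divided by $\sqrt h$. Its Wiener part has a covariance matrix of bounded operator norm. So does its drift part, whose absolute covariance row sums are at most $C\int_{\mathbb R}e^{-c|t|}dt$. Also $\|\mathbb EY\|^2\le Cnh$. The entry of $\hat\Sigma$ equals $Y^\top HY$, where $H$ has boundedly many nonzero entries in each row and column, all $O(1/n)$. Now apply (6.1) with $N=n$, and take a union bound over the $p^2$ entries. ∎

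### 6.2. Proof of Lemma 2

Put $\epsilon=\sqrt{\log n/T}$. The coordinate $X^{(j)}$ is the sum of two independent processes. One is a scalar unique factor with rate $a_j\in[a,K]$ and variance parameter $\psi_j=U_{jj}$. The other is $v^\top Z$, where $Z$ consists of whole blocks of $(\xi,\zeta)$ and has dimension at most $D$.

Let $A$ and $V$ be the drift matrix and the stationary covariance of $Z$. Define

$$\mathcal L(x^l)=v^\top e^{-l\Delta A}Vv+wz^l,\qquad z=e^{-a_j\Delta},\quad w=\frac{\psi_j}{2a_j}.$$

As $i$ grows, $\mathbb EY_i$ converges exponentially fast, and $\mathrm{Cov}(Y_i,Y_{i+l})=\mathcal L(x^l)+O(e^{-ci})$. The sample mean has variance $O(1/N)$. Hence $\hat{\mathcal L}(x^l)$ has bias $O(1/N)$. By (6.1), with probability at least $1-C/n$,

$$|\hat{\mathcal L}(x^l)-\mathcal L(x^l)|\le C\epsilon\qquad\text{for all }j\le p\text{ and }l\le2D+1 .$$

Work on this event. Let $P(x)=\prod_{i=1}^D(z_i-x)$, where the $z_i$ are the eigenvalues of $e^{-\Delta A}$, padded with ones. Since $z_i\in[e^{-b\Delta},1]$, we have $P\in\mathcal P$. By the Cayley–Hamilton theorem, every polynomial $R$ satisfies

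$$\mathcal L(RP)=wR(z)P(z). \tag{6.2}$$

Using $P$ and the grid point nearest to $(a_j,\psi_j)$, we see that the minimum of (3.1) is at most $C\epsilon$.

Let $(\hat P,\hat z,\hat w)$ attain the minimum, and put $H=P\hat P$. Both $H$ and $xH$ are combinations of the polynomials $x^l\hat P$, $l\le D+1$, with bounded coefficients. So (3.1) and (6.2) give

$$|wH(z)-\hat wH(\hat z)|\le C\epsilon,\qquad|wzH(z)-\hat w\hat zH(\hat z)|\le C\epsilon .$$

On $[0,e^{-a\Delta}]$, every member of $\mathcal P$ is at least $(e^{-b\Delta}-e^{-a\Delta})^D\ge c$. Also $w\ge1/(2K^2)$. Eliminating $\hat wH(\hat z)$ gives $|z-\hat z|\le C\epsilon$, and the first inequality then gives $|w-\hat w|\le C\epsilon$. Since $z,\hat z\ge e^{-2K}$, we conclude that $|\hat U-U|_\infty\le C\epsilon$.

Each entry in (3.2) depends on boundedly many entries of $\Sigma-U$. The inverted matrices are principal submatrices of $\Phi_{\xi\xi}$ or $\Phi_{\eta\eta}$, of size at most $K$ and with eigenvalues at least $1/K$. The formulas are therefore Lipschitz in $|\cdot|_\infty$ on a neighborhood of fixed radius. Lemma 1 finishes the proof, since projection onto a box does not increase the error. ∎

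### 6.3. Proof of Lemma 4

For $c\in\{a,b\}$, let $V_c$ be the covariance matrix at times $h,\dots,nh$ of a scalar Ornstein–Uhlenbeck process with rate $c$, unit volatility and initial value zero. Under $d_0$ the data are centered Gaussian, with covariance $V_b\otimes(\Sigma-U)+V_a\otimes U$.

Put $s_c^2=(1-e^{-2ch})/(2c)$, and apply the invertible filter $y_i\mapsto(y_i-e^{-ah}y_{i-1})/s_a$ to each coordinate. It turns $V_a$ into $I_n$. It turns $V_b$ into

$$B=(s_b/s_a)^2(I+R)(I+R)^\top,\qquad R_{ij}=(e^{-bh}-e^{-ah})e^{-bh(i-j-1)}1_{\{i>j\}} .$$

Geometric sums give $\|R\|_{\rm op}\le C$ and $\|R\|^2\le CT$. Since $s_b/s_a=1+O(h)$, we get $\|B-I\|\le C\sqrt T$.

The filtered data have covariance

$$V=I\otimes\Sigma+(B-I)\otimes(\Sigma-U)\ \ge\ I\otimes U\ \ge\ I/K,$$

and likewise for $V'$. Hence $\|V-V'\|\le C(\sqrt n\|\Sigma-\Sigma'\|+\sqrt T\|U-U'\|)$. The two Kullback–Leibler divergences between $\mathbb P$ and $\mathbb P'$ sum to

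$$\tfrac12\operatorname{tr}\{V^{-1}(V-V')V'^{-1}(V-V')\}\le\tfrac12K^2\|V-V'\|^2 .$$

Pinsker's inequality completes the proof. ∎

### 6.4. Proof of Lemma 5

The full latent vector has dimension at most $2p$ and volatility matrix at least $I/K$. Replace it by its Euler scheme, with the drift frozen on intervals of length $2h$. By Girsanov's theorem, the Kullback–Leibler divergence is at most $CpTh$. This replacement therefore costs $C\sqrt{pnh^2}$ in total variation.

Under the scheme, the increments of $X$ divided by $\sqrt h$ are $G_i+\sqrt h\,\beta_i$, where the $G_i$ are independent $N_p(0,\Sigma)$. The vector $\beta_{2j-1}=\beta_{2j}$ depends only on the sums $G_{2l-1}+G_{2l}$ with $l<j$. Its coordinates are centered normal with bounded variance. Thus

$$nQ_{XX}=\sum_iG_i^{\otimes2}+E,\qquad E=\sqrt h\sum_i(G_i\beta_i^\top+\beta_iG_i^\top)+h\sum_i\beta_i^{\otimes2}.$$

The first sum in $E$ is a martingale, so $\mathbb E\|E\|\le Cp(\sqrt T+T)$.

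Let $N=\lfloor n/2\rfloor$ and write $\sum_iG_i^{\otimes2}=W+W'$, where

$$W=\tfrac12\sum_{j\le N}(G_{2j}-G_{2j-1})^{\otimes2}\sim W_p(N,\Sigma).$$

The pair $(W',E)$ depends only on the sums $G_{2j-1}+G_{2j}$, and on $G_n$ if $n$ is odd. It is therefore independent of $W$. After conditioning on it, it suffices to prove, for every fixed symmetric $H$, that

$$\mathrm{TV}(W+H,W)\le C\|H\|/\sqrt N. \tag{6.3}$$

Since $\Sigma\ge I/K$, we may assume that $\Sigma=I$. The density $\varphi(w)\propto(\det w)^{(N-p-1)/2}e^{-\operatorname{tr}w/2}$, extended by zero outside the positive definite cone, is $C^2$. Integration by parts gives

$$\mathbb E\{\partial_H\log\varphi(W)\}^2=\frac{N-p-1}2\,\mathbb E\operatorname{tr}(W^{-1}HW^{-1}H)\le\frac N2\operatorname{tr}(H^2\,\mathbb EW^{-2}).$$

By [19],

$$\mathbb EW^{-2}=\frac{N-1}{(N-p)(N-p-1)(N-p-3)}\,I\le\frac8{N^2}\,I .$$

Finally, $\mathrm{TV}(W+H,W)\le\frac12\mathbb E|\partial_H\log\varphi(W)|$, and (6.3) follows from the Cauchy–Schwarz inequality. ∎
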